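\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand\oprocend{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\square$}}

\begin{document}
\title{\bf A Short Proof of the Limits of Data-Driven\\
  Attack Detection for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

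\begin{abstract}
  This paper gives a short, self-contained proof of the theorem of
  Krishnan and Pasqualetti on attack detection for unknown, noise-free,
  linear time-invariant systems. The theorem states that a
  least-squares monitor, with a long enough window and a long enough
  attack-free training interval, misses exactly those later attacks
  that leave the output unchanged. Our proof rests on one observation:
  in the absence of attacks the monitor's error is a linear function of
  the state, so it vanishes forever once it vanishes on enough training
  samples. No analysis of maximal Hankel rank and no decomposition of
  the state space is needed. The same argument shows that the window
  can be chosen from the data when the first $\nu+\mu$ samples are
  attack-free, where $\nu$ and $\mu$ are the observability and
  excitability indices. In the worst case this number cannot be
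  reduced.
\end{abstract}

\section{Introduction}
An operator who has a model of a cyber-physical system can look for
attacks by comparing the measurements with the model's predictions. An
operator without a model has to learn a predictor from the measurements
themselves. Since a single trajectory may reveal only part of the
dynamics, one might expect the second operator to miss more attacks
than the first.

Krishnan and Pasqualetti~\cite{KP} showed that, for noise-free linear
systems, this does not happen once a sufficiently long attack-free
interval has elapsed. Their argument studies the rank of Hankel
matrices and then expresses the learned predictor in terms of the
unknown system matrices. This letter shows that both steps can be
dropped.

The setting is that of~\cite{KP}. The state $x(k)\in\real^n$, attack
input $u(k)\in\real^m$ and output $y(k)\in\real^p$ obey
\begin{align}\label{eq:sys}
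  \begin{aligned}
    x(k+1) &= Ax(k)+Bu(k),\\
    y(k)   &= Cx(k)+Du(k),
  \end{aligned}
\end{align}
for $k\in\nat=\{0,1,\ldots\}$. Only $y$ is available to the monitor.
The matrices and the initial state are arbitrary; in particular, we
assume neither observability nor controllability.

\begin{problem}{\bf \emph{(Limits of a learned monitor)}}\label{prob}
  A monitor is trained on attack-free samples $y(0),\ldots,y(T)$
  of~\eqref{eq:sys}. Which attacks starting after time $T$ does it fail
  to report? \oprocend
\end{problem}

\smallskip
\noindent
\textbf{Related work.}
For monitors that know the model, undetectable attacks are described
in~\cite{PDB}. Problem~\ref{prob} is answered by~\cite[Thm.~2.6]{KP},
whose substance is the exact prediction result~\cite[Thm.~2.4]{KP}.
These two statements, the monitor and the excitability index are all
due to~\cite{KP}, and we know of no other published proof of the two
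theorems. The proof in~\cite{KP} first shows that the data matrix has
maximal rank~\cite[Thm.~2.3]{KP}. It then splits the state into
orthogonal components, recovers one by a pseudoinverse, and treats the
other by a case analysis with invariant subspaces.

The linear algebra we use is standard. The fit is a dynamic mode
decomposition, and the matrix $S^\top FS$ below is the projected
operator of Schmid~\cite{Schmid}. Solvability of the fit is the linear
consistency condition of Tu et al.~\cite{Tu}. That long output windows
of an observable system obey a linear recursion is well known; see
\cite[Thm.~1]{SLZ}. Closest to our argument
is~\cite[Prop.~3.7]{SKAM}, where an exact fit on enough samples is
shown to remain exact, for dynamics with distinct eigenvalues that are
all excited. We need no spectral assumption. Our Lemma~\ref{lem} is the
elementary input-free counterpart of~\cite[Cor.~1]{Yu}, an extension of
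the fundamental lemma~\cite{WRMD} in which the early segments of a
trajectory span the later ones.

Finally, fitting the shortest recursion, and bounding the required data
by a sum of two indices, are ideas from shift-register synthesis and
partial realization~\cite{Massey,Tether}. A rank test for the shortest
lag of input-output data is given in~\cite[Thm.~8]{CR}.
Section~\ref{sec:window} applies these ideas to the monitor. None of
the cited results is used in our proofs.

\smallskip
\noindent
\textbf{Paper contributions.}
(i) We prove \cite[Thms.~2.4 and~2.6]{KP} in full, directly from the
definitions of the indices $\nu$ and $\mu$. The first index makes the
fit exact on the training data, and the second makes an exact fit
permanent. The rank theorem~\cite[Thm.~2.3]{KP} becomes a consequence
instead of a prerequisite.
(ii) We deduce that, given at least $\nu+\mu$ attack-free training
samples, the window can be selected without knowing either index, and
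we show that $\nu+\mu$ is optimal in the worst case.
(iii) We show by example that an intermediate identity in the original
proof can fail, so that our argument also closes a gap.

\section{Data-driven attack detection}
Write $\by_{r:s}=(y(r),\ldots,y(s))$, and similarly for other signals.
Let $\mc O_\ell$ have block rows $C,CA,\ldots,CA^{\ell-1}$, and let
$\mc C_\ell$ be the block lower triangular Toeplitz matrix with first
block column $D,CB,\ldots,CA^{\ell-2}B$. Iterating~\eqref{eq:sys} gives
\begin{align}\label{eq:window}
  \by_{k:k+\ell-1}=\mc O_\ell\,x(k)+\mc C_\ell\,\bu_{k:k+\ell-1}.
\end{align}
A bar marks the \emph{nominal} version of a signal, obtained from the
same initial state with $u\equiv0$. Thus $\bar x(k)=A^kx(0)$ and
$\bar y(k)=C\bar x(k)$.

\smallskip
\begin{definition}{\bf \emph{(Indices~\cite{KP})}}
  The observability index $\nu$ is the least $\ell\ge1$ from which
  $\Rank(\mc O_\ell)$ stays constant. Let
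  $E_\ell(x)=[\,x\;\;Ax\;\cdots\;A^{\ell-1}x\,]$, and let $\mu(x)$ be
  the least $\ell\ge1$ from which $\Rank(E_\ell(x))$ stays constant.
  The excitability index is $\mu=\max_{x\in\real^n}\mu(x)$. \oprocend
\end{definition}

\subsection{The data-driven monitor}
We recall the construction of~\cite{KP}. Fix a window length $N$ and a
horizon $T$ with $1\le N\le T$, and put $\bz(k)=\by_{k:k+N-1}$, so that
$\bar\bz(k)=\mc O_N\bar x(k)$. The training samples $y(0),\ldots,y(T)$
fill the Hankel matrices
\begin{align*}
  Y      &= [\,\bz(0)\;\cdots\;\bz(T-N)\,],\\
  \vec Y &= [\,\bz(1)\;\cdots\;\bz(T-N+1)\,].
\end{align*}
Let $q=\Rank(Y)$, and let the columns of $S\in\real^{pN\times q}$ be an
orthonormal basis of $\Col(Y)$, for instance the left singular vectors
used in~\cite{KP}. (If $q=0$, the usual conventions for empty matrices
apply.) The \emph{feature vectors} are $\bw(k)=S^\top\bz(k)$. With
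$W=S^\top Y$ and $\vec W=S^\top\vec Y$, the monitor computes
\begin{align}\label{eq:fit}
  M^*\in\arg\min_{M\in\real^{q\times q}}\|\vec W-MW\|_F .
\end{align}
At each time $t>T$ it predicts the current window from the previous
one, and raises an alarm if the error
\begin{align*}
  r(t)=\bz(t-N+1)-SM^*\bw(t-N)
\end{align*}
is nonzero. An input is \emph{undetectable} if it never causes an
alarm.

\subsection{Feature space dynamics and undetectable attacks}
This subsection contains the whole proof of the main result.

\smallskip
\begin{lemma}{\bf \emph{(Linear identities persist)}}\label{lem}
  If a matrix $L$ satisfies $L\bar x(k)=0$ for $0\le k<\mu$, then
  $L\bar x(k)=0$ for all $k\in\nat$.
\end{lemma}
\begin{proof}
  The rank of $[\,\bar x(0)\;\cdots\;\bar x(\ell-1)\,]$ is constant for
  $\ell\ge\mu$, so every $\bar x(k)$ is a linear combination of
  $\bar x(0),\ldots,\bar x(\mu-1)$.
\end{proof}

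\smallskip
\begin{theorem}{\bf \emph{(Exact prediction)}}\label{thm:predict}
  Let $N\ge\nu$, $T\ge N+\mu-1$ and $\bu_{0:T}=0$. Then the minimum
  in~\eqref{eq:fit} is $0$, the unique minimizer is
  $M^*=\vec WW^\dagger$, and for all $k\in\nat$
  \begin{align}\label{eq:identities}
    \bar\bz(k)=S\bar\bw(k),\qquad \bar\bw(k+1)=M^*\bar\bw(k).
  \end{align}
\end{theorem}
\begin{proof}
  The rows of $\mc O_NA$ are rows of $\mc O_{N+1}$, which has the same
  row space as $\mc O_N$ because $N\ge\nu$. Hence $\mc O_NA=F\mc O_N$
  for some $F$. As the training samples are nominal, this gives
  \begin{align}\label{eq:consistent}
    \vec Y=FY .
  \end{align}
  Since $Y=SS^\top Y=SW$, we get $\vec W=(S^\top FS)W$. So the minimum
  is $0$, and every minimizer satisfies $\vec W=M^*W$. The $q$ rows of
  $W$ are independent because $SW=Y$ has rank $q$. Therefore
  $WW^\dagger=I$ and $M^*=\vec WW^\dagger$.

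  Read column by column, $Y=SW$ and $\vec W=M^*W$ are the
  identities~\eqref{eq:identities} for $0\le k\le T-N$, a range that
  includes all $k<\mu$. Each identity has the form $L\bar x(k)=0$, with
  \begin{align*}
    L=(I-SS^\top)\mc O_N\quad\text{or}\quad
    L=S^\top\mc O_NA-M^*S^\top\mc O_N .
  \end{align*}
  By Lemma~\ref{lem}, both hold for all $k$.
\end{proof}

\smallskip
\begin{theorem}{\bf \emph{(Undetectable attacks)}}\label{thm:main}
  Let $N\ge\nu$, $T\ge N+\mu-1$, and $\bu_{0:\tau-1}=0$ for some
  $\tau>T$. The first alarm occurs at the first time $t$ with
  $y(t)\ne\bar y(t)$, and there is no alarm if $y=\bar y$.
  Consequently, $u$ is undetectable if and only if
  \begin{align}\label{eq:kernel}
    \bu_{\tau:\tau+\ell-1}\in\Ker(\mc C_\ell)
    \quad\text{for all }\ell\ge1 .
  \end{align}
\end{theorem}
\begin{proof}
  The outputs $y$ and $\bar y$ agree before time $\tau$. Whenever they
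  agree before a time $t>T$, the prediction at $t$ is
  $SM^*\bar\bw(t-N)=\bar\bz(t-N+1)$ by~\eqref{eq:identities}, so
  \begin{align*}
    r(t)=\big(0,\ldots,0,\;y(t)-\bar y(t)\big).
  \end{align*}
  This proves the first claim. Since $x(\tau)=\bar x(\tau)$,
  equation~\eqref{eq:window} with $k=\tau$ shows that $y=\bar y$ is
  equivalent to~\eqref{eq:kernel}.
\end{proof}

\smallskip
Theorem~\ref{thm:predict} with $u\equiv0$
gives~\cite[Thm.~2.4]{KP}. Theorem~\ref{thm:main} with $T=\nu+\mu$
gives~\cite[Thm.~2.6]{KP}, which concerns attacks starting at
$\tau\ge\nu+\mu+1$. The choice $N=\nu$, $T=\nu+\mu-1$ also covers
$\tau=\nu+\mu$.

\smallskip
\begin{remark}{\bf \emph{(Comparison with model-based monitors)}}
  A causal monitor that is silent on $\bar y$ must stay silent as long
  as $y$ agrees with $\bar y$, even if it knows $A,B,C,D$ and $x(0)$.
  Under the hypotheses of Theorem~\ref{thm:main}, such knowledge
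  therefore yields neither more detections nor earlier ones. \oprocend
\end{remark}

\smallskip
\begin{remark}{\bf \emph{(Hankel information)}}
  Let $H$ consist of the first $p$ rows of $S$. Under the hypotheses of
  Theorem~\ref{thm:predict},
  $\bar y(i+j)=H(M^*)^i\,(M^*)^j\bar\bw(0)$ for all $i,j\in\nat$. Every
  block Hankel matrix of $\bar y$ thus factors through $\real^q$, and
  none has larger rank than $Y$. For $N=\nu$ this
  is~\cite[Thm.~2.3]{KP}. \oprocend
\end{remark}

\subsection{Window selection and safe horizon}\label{sec:window}
The hypothesis $N\ge\nu$ involves an unknown index. However, it was
used only to obtain~\eqref{eq:consistent}, and the existence of such an
$F$ can be tested on the data.

\smallskip
\begin{theorem}{\bf \emph{(Data-driven window)}}\label{thm:window}
  Let $T\ge\nu+\mu-1$ and $\bu_{0:T}=0$. There is a least
  $N\in\{1,\ldots,T\}$ for which
  \begin{align}\label{eq:test}
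    \Rank\begin{bmatrix}Y\\ \vec Y\end{bmatrix}=\Rank(Y).
  \end{align}
  It satisfies $N\le\nu$. With this window, the conclusions of
  Theorem~\ref{thm:predict} hold, and so do those of
  Theorem~\ref{thm:main} for attacks starting at any $\tau>T$.
\end{theorem}
\begin{proof}
  Condition~\eqref{eq:test} says that~\eqref{eq:consistent} holds for
  some $F$. We have seen that it holds for the window $\nu\le T$. Hence
  $N$ exists, $N\le\nu$, and $T\ge N+\mu-1$. The two proofs above now
  apply unchanged from~\eqref{eq:consistent} onward.
\end{proof}

\smallskip
As in~\cite{KP}, the user must still supply a training interval that is
long enough and free of attacks. The next result shows that no monitor
based on the output alone can manage with fewer than $\nu+\mu$
attack-free samples for all systems with these indices.

\smallskip
\begin{proposition}{\bf \emph{(Optimality of the horizon)}}
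  For all integers $1\le\nu\le\mu$ there are two initialized
  systems~\eqref{eq:sys} with indices $\nu,\mu$, and an attack on the
  first that starts at $\tau=\nu+\mu-1$ and violates~\eqref{eq:kernel},
  such that the attacked output of the first system is the nominal
  output of the second.
\end{proposition}
\begin{proof}
  Let $n=\mu$, and let $e_1,\ldots,e_\mu$ be the standard basis. For
  $\theta\in\{0,1\}$ define
  \begin{align*}
    A_\theta e_i=e_{i+1}\;\;(i<\mu),\qquad A_\theta e_\mu=\theta e_1,
  \end{align*}
  and take $Cx=(x_\nu,\ldots,x_\mu)$, $B=0$, $D=I$ and $x(0)=e_1$. Both
  systems have excitability index $\mu$, since $E_\mu(e_1)=I$ and
  $\mu(x)\le n$ by the Cayley--Hamilton theorem. Both have
  observability index $\nu$: the relations
  $e_\nu^\top A_\theta^j=e_{\nu-j}^\top$ for $0\le j<\nu$ show that
  $\mc O_\nu$ has rank $n$, while $\mc O_{\nu-1}e_1=0$ if $\nu>1$.

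  The two nominal states coincide for $k<\mu$, and
  $\bar x_\theta(\mu+j)=\theta e_{j+1}$ for $0\le j<\nu$. So the
  nominal outputs $\bar y_0$ and $\bar y_1$ first differ at time
  $\tau$. The input $u=\bar y_1-\bar y_0$ therefore starts at $\tau$,
  has $\mc C_1u(\tau)=u(\tau)\ne0$, and makes the system with
  $\theta=0$ produce $\bar y_1$.
\end{proof}

\smallskip
The restriction $\nu\le\mu$ excludes no system. Indeed,
Lemma~\ref{lem} with $L=C$ and arbitrary $x(0)$ gives
$\Ker(\mc O_\mu)=\Ker(\mc O_\ell)$ for all $\ell\ge\mu$.

\section{Numerical examples}
Our first example explains why we avoid recovering the state from the
features. The argument in~\cite[App.~II]{KP} passes through the
identity
\begin{align}\label{eq:old}
  \bar\bw(k+1)=(S^\top\mc O_N)\,A\,(S^\top\mc O_N)^\dagger\,\bar\bw(k).
\end{align}
Consider the observable system with
\begin{align*}
  A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
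  C=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
  x(0)=\begin{bmatrix}1\\0\end{bmatrix}.
\end{align*}
Here $\nu=1$ and $\mu=2$, so $N=1$ and $T=2$ are admissible. We have
$\bar y(k)=e_1$ for all $k$, so we may take $S=e_1$, and then
$\bar\bw(k)=1$ and $M^*=1$. On the other hand
$S^\top\mc O_1=[\,1\;\;1\,]$, and the right side of~\eqref{eq:old}
equals $1/2$. The reason is that $\mc O_N\bar x(k)\in\Col(S)$ does not
force $\bar x(k)$ to be orthogonal to $\Ker(S^\top\mc O_N)$. Only this
intermediate step is affected: by Theorem~\ref{thm:predict}, the
statement of~\cite[Thm.~2.4]{KP} is correct.

Our second example is the experiment of~\cite[Sec.~III]{KP}, for which
the reported values are $p=10$, $\nu=15$ and $\mu=50$. When the indices
are unknown, \cite{KP} proposes the window
$N=\lfloor(T+1)/(p+1)\rfloor$, whose guarantee begins at
$T=\nu(p+1)-1=164$. Theorem~\ref{thm:window} applies from
$T=\nu+\mu-1=64$, at the cost of at most $15$ evaluations of the
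test~\eqref{eq:test}. These figures compare guarantees in exact
arithmetic and do not come from a simulation.

\section{Conclusion and future work}
For noise-free linear systems with a sufficiently long attack-free
training interval, the characterization of undetectable attacks
in~\cite{KP} follows from two facts: (i) a window of length at least
$\nu$ makes the least-squares fit exact, and (ii) a linear identity
satisfied by the first $\mu$ nominal states is satisfied by all of
them. Since exactness of the fit can be tested, the window can be read
from the data at the worst-case optimal horizon.

With noisy measurements, the rank test and the zero test for alarms
must be replaced by thresholds. A quantitative form of Lemma~\ref{lem}
would be the natural starting point for that case.

\end{document}
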